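\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A quasi-polynomial approximation scheme, up to an additive term, for two sided pricing and matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform with $n$ types of servers and customers is considered, which
sets prices, forms matches along an arbitrary compatibility structure,
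and pays for waiting. Time is slotted, arrivals are bounded and
independent across types, the revenue from each type is concave in its
own arrival rate, and any agent can be dismissed at a finite cost. The
\emph{loss} of a policy is its shortfall from the fluid bound. The
optimal loss $L^\star$ is the value of a Markov decision process whose
state space is exponential in $n$. Given a primal-dual solution of the
fluid program, we compute a policy whose loss is at most
$(1+\epsilon)L^\star$, plus the cost of keeping
$O(\epsilon^{-2}\log N)$ matches per type waiting. The running time is
$N^{O(\epsilon^{-1}\log N)}$, where $N$ bounds $1/\epsilon$, the size of
the network and its numerical parameters. No scaling limit, smoothness
or non-degeneracy is assumed. For a loss model, in which each match
serves one customer and customers cannot wait, the same holds with one
more waiting match per match type.
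\end{abstract}

\section{Introduction}

Ride hailing, delivery and crowdsourcing platforms balance two random
streams, one of servers and one of customers. Faced with an imbalance,
a platform can move a price, make a less profitable match, or let
agents wait. Each remedy costs something. With many types of servers
and customers, the best combination depends on all the queue lengths at
once, and dynamic programming takes time exponential in the number of
types.

In a large market many policies earn almost all of the optimal payoff.
Policies are therefore compared through their \emph{loss}, the gap
between their payoff and that of a deterministic (fluid) market. The
loss is the part of the payoff that dynamic control can affect, and it
may be a very small fraction of the total.

We ask whether the optimal loss can be approached within a factor
$1+\epsilon$, in a given market with any number of types, without
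enumerating the states. For concave revenues and a finite cost of
dismissing agents, we show that it can, in quasi-polynomial time and up
to an additive term.

\noindent{\bf Prior Work:} Our starting point is the paper of Vaze and
Nair \cite{vn}, who call for near-optimal policies whose analysis
avoids large system limits. They treat one server type and one customer
type. In a loss model with linear demand, they show that a bang-bang
policy optimizes a relaxed objective. In a queueing model with a
concave utility, they give a bi-modal matching rule with profit gap
$O((\log U/U)^2)$ and delay $O(U)$, for a threshold $U$. They point out
that optimizing a weighted sum of utility and delay without a scaling
limit is harder. We take up this objective, for networks.

For a single queue, the order of the optimal loss is studied in
\cite{kr,qv}, and a static price with a cutoff earns a constant
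fraction of the optimal payoff \cite{be}. For two-sided networks, Varma
et al.\ \cite{varma} obtain loss $O(\eta^{1/3})$ when all rates are
scaled by $\eta\to\infty$, with a matching lower bound for a broad
class of pricing rules. They also determine the dependence on the
number of types under complete resource pooling. Without pricing,
policies are known that are asymptotically optimal \cite{gw}, or that
have bounded regret under a general position condition
\cite{kag,kqyy}. The last line of work measures regret in terms of a
gap parameter. None of these results approximates the optimal loss of
an arbitrary given network. Policies derived from diffusion control
problems perform well numerically \cite{ata}.

The closest approximation scheme that we know is that of AmaniHamedani,
Aouad and Saberi \cite{aas}. It concerns matching queues with
abandonment, and needs a constant number of queues or a Euclidean
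network. Sparse sampling \cite{kmn} avoids enumerating states, but is
exponential in the horizon. Exact optimal control of closed multiclass
queueing networks is EXP-complete \cite{pt}.

We use three existing ideas. Optimizing over polynomials of the past
noise is a known method in multistage optimization \cite{bk,bip}; our
task is to bound the degree. Approximating a noise-smoothed function by
a low-degree polynomial is standard in the analysis of Boolean
functions \cite{od}, and is used in \cite{ckkms} to compete with a
smoothed benchmark in learning. Finally, adding a suitable independent
variable turns an inequality between variances into convex order
\cite{pst,mpst}.

\noindent{\bf Our Contributions:} We work in slotted time, with bounded
arrivals that are independent across types. Let $n$ be the number of
agent types, $m$ the number of match types, and $\bar A$ the largest
number of arrivals of one type in a slot. Let $W$ be the largest
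waiting cost per slot of one agent or of the participants of one match.
Let $N$ bound $1/\epsilon$, the size of the network and its numerical
parameters.

\subsubsection{Queueing System}
Given a primal-dual solution of the fluid program, we compute in time
$N^{O(\epsilon^{-1}\log N)}$ a policy with loss at most
\[
(1+\epsilon)L^\star+O\big(n\bar AW\epsilon^{-2}\log N\big).
\]
Here $L^\star$ is the optimal loss over all non-anticipating policies.
Pricing may be one sided or two sided, and a match may involve more
than two agents. Agents may be indivisible, with linear match rewards.
They may also be divisible, as in \cite{vn}, with any Lipschitz concave
utility of the matches made in a slot.

The proof has two main steps. First, amplifying the arrival noise by a
factor $1+\Theta(\epsilon)$ raises the optimal loss by at most a factor
$1+\epsilon$, up to the additive term. Second, any policy for the
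amplified noise can be averaged into a policy for the true noise that
is, up to a negligible error, a polynomial of degree
$O(\epsilon^{-1}\log N)$. The best such polynomial solves a convex
program.

\subsubsection{Loss System}
When match rewards are linear, each match serves one customer, and
customers must be served or blocked on arrival, we obtain the same
guarantee with a further additive term $O(mW)$.

To our knowledge, these are the first guarantees with factor
$1+\epsilon$ on the loss of arbitrary networks whose running time is
not exponential in the number of types.

\section{Queueing Model}
\label{sec:queue}

\subsection{Model and Preliminaries}

Servers and customers are together called agents, and have types
$v\in\{1,\dots,n\}$. A match of type $e\in\{1,\dots,m\}$ uses the
agents listed in a nonzero vector $B_e\in\mathbb Z_+^n$. For a
bipartite compatibility graph, $B_e$ has two entries equal to one.

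In slot $t$ the platform first posts prices. Equivalently, it chooses
arrival rates $\mu_v(t)$ in closed intervals $I_v$, and earns the
expected revenue $r(\mu(t))=\sum_v r_v(\mu_v(t))$. For servers, $r_v$
is minus the wage bill. A type that does not respond to prices has a
one-point interval. We write $I=\prod_v I_v$.

Next, the arrivals $A(t)\in\mathbb Z_+^n$ are observed. The platform
then makes matches $M(t)\in\cM\subseteq\R_+^m$, with utility $V(M(t))$,
and dismisses $z_v(t)\ge0$ agents of type $v$ at a cost
$\kappa_v\in[0,\infty)$ each. We call $a=(M,z)$ the vector of
\emph{activities}, and put
\begin{gather*}
\cF=\cM\times\R_+^n,\qquad U(a)=V(M)-\ip{\kappa}{z},\\
Da=\textstyle\sum_e B_eM_e+z .
\end{gather*}
The queues start empty and must satisfy
\[
Q(t)=Q(t-1)+A(t)-Da(t)\ \ge 0 .
\]
A waiting agent of type $v$ costs $w_v>0$ per slot. The payoff of a
policy, which may be randomized and history dependent, is
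\[
C=\liminf_{S\to\infty}\frac1S\sum_{t=1}^S
\E\big[r(\mu(t))+U(a(t))-\ip{w}{Q(t)}\big].
\]

\begin{assumption}\label{ass}
\emph{(i)} Given the past and the prices, the $A_v(t)$ are independent
and take values in $\{0,\dots,\bar A\}$. The law of $A_v(t)$ depends
only on $v$ and $\mu_v(t)$, has mean $\mu_v(t)$, and is stochastically
non-decreasing in it.
\emph{(ii)} The functions $r_v:\R\to\R$ and $V:\R^m\to\R$ are concave
and Lipschitz.
\emph{(iii)} The set $\cM$ is nonempty, closed and convex, and
$0\le M'\le M\in\cM$ implies $M'\in\cM$.
\end{assumption}

We treat two versions. In the \emph{divisible} version $a(t)$ is real.
In the \emph{indivisible} version $a(t)$ must be integral, $V$ is
linear and $\cM=\R_+^m$.

\begin{remark}
In \cite{vn} the utility is applied to the payments of the customers
matched in a slot. Our $V$ covers this when the tariff is fixed.
Revenue from prices that vary over time enters our objective
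additively.
\end{remark}

Fix $\epsilon\in(0,1]$. Let $N\ge2$ be an upper bound on $n$, $m$,
$\bar A$, $1/\epsilon$, all $\|B_e\|_1$, $\kappa_v$, $w_v$, $1/w_v$,
and the Lipschitz constants of $r_v$ and $V$ for the $\ell_1$ norm. Let
$W$ be the largest entry of $w^{\top}D$, so $1/N\le W\le N^2$.

The fluid program is
\[
\Pi^\star=\max\{r(\mu)+U(a):\ \mu\in I,\ a\in\cF,\ Da=\mu\}.
\]
Let $(\mu^\star,a^\star)$ be a maximizer. The \emph{loss} of a policy
is $\Pi^\star-C$, and $L^\star$ is its infimum over all policies of the
version under study.

\begin{lemma}\label{lem:prelim}
\emph{(a)} For $a\in\cF$ and $s\in\R_+^n$ one can find $a^\sharp\in\cF$
with $Da^\sharp=\min\{Da,s\}$ and
$\|a^\sharp-a\|_1\le2N\|(Da-s)^+\|_1$. It is integral if $a$ and $s$
are.

\emph{(b)} There is $y$ with $\|y\|_\infty\le2N^2$ such that
$(\mu^\star,a^\star)$ maximizes $r(\mu)+U(a)+\ip{y}{\mu-Da}$ over
$I\times\cF$.

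\emph{(c)} A policy with finite loss has $\E\|Q(S)\|_1=o(S)$.
\end{lemma}

We call $a^\sharp$ the \emph{repair} of $a$ for the available agents
$s$. Part (b) lets us write the loss as a sum of nonnegative costs.
Define the convex functions
\begin{align*}
\psi_v(d_v)&=r_v(\mu_v^\star)-r_v(\mu_v^\star+d_v)-y_vd_v,\\
\chi(b)&=U(a^\star)-U(a^\star+b)+\ip{y}{Db},
\end{align*}
and $\psi(d)=\sum_v\psi_v(d_v)$. Each $\psi_v$ is nonnegative on
$I_v-\mu_v^\star$, $\chi$ is nonnegative on $\cF-a^\star$, and all
vanish at zero. The expected payoff in slot $t$ falls short of
$\Pi^\star$ by exactly
\begin{multline}\label{eq:identity}
\E\big[\psi(\mu(t)-\mu^\star)+\chi(a(t)-a^\star)+\ip{w}{Q(t)}\big]\\
+\ip{y}{\E Q(t)-\E Q(t-1)} .
\end{multline}
The last term telescopes. By part (c), it does not contribute to a
finite loss.

Running times count operations on real numbers, draws of uniform random
variables and oracle calls. The oracles return the arrival laws, values
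and supergradients of $r_v$ and $V$, and Euclidean projections onto
$\cM$. The fluid solution $(\mu^\star,a^\star,y)$ is taken as given.

\subsection{A convex planning problem}

Prices change the noise as well as the drift, so the control problem is
not convex as it stands. We first isolate a noise that does not depend
on the policy.

Write $A_v(t)$ as the quantile of its law at a uniform variable
$\omega_v(t)$, with all these variables independent. Let $A^\star_v(t)$
be the same quantile of the law at rate $\mu^\star_v$. It counts the
agents who would have arrived at the fluid price. The platform can
generate it, by drawing $\omega_v(t)$ from its conditional law given
$\mu_v(t)$ and $A_v(t)$. Under every policy, the vectors
\[
\xi(t)=A^\star(t)-\mu^\star
\]
are i.i.d., with independent mean-zero coordinates bounded by $\bar A$
in absolute value.

Set $\ell=\lceil40/\epsilon\rceil$, $\theta=1/\ell$ and
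$\rho=1/(1+\theta)$. We plan over a horizon $T$, and put
\[
\beta=160\,\bar A\,\theta^{-2}\ln T,\qquad
k=\lceil12\,\theta^{-1}\ln T\rceil .
\]
The letter $P$ denotes a quantity, possibly different at each
appearance, that is at most $N^{c_0}$ for an absolute constant $c_0$
independent of $T$. We choose $T=N^{O(1)}$ to be a multiple of
$\ell+8$, large enough that the finitely many such quantities below all
satisfy
\begin{equation}\label{eq:T}
P/\sqrt T\le 1/N\le W .
\end{equation}

A control is a pair $u=(d,b)$ of deviations from $\mu^\star$ and
$a^\star$. Its drift, its cost and the set of admissible controls are
\begin{gather*}
\Gamma u=d-Db,\qquad \phi(u)=\psi\big((1+\theta)d\big)+\chi(b),\\
\cU=\{(d,b):\ \mu^\star+(1+\theta)d\in I,\ a^\star+b\in\cF\}.
\end{gather*}
A \emph{plan} consists of a deterministic vector $x(0)\in\R^n$ and
controls $u(1),\dots,u(T)$, where $u(t)$ is a function of
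$\xi(1),\dots,\xi(t-1)$. Its \emph{norm} is
$(\|x(0)\|_2^2+\sum_t\E\|u(t)\|_2^2)^{1/2}$. Its trajectory at
\emph{noise level} $\sigma$ is
\begin{equation}\label{eq:dyn}
x(t)=x(t-1)+\sigma\xi(t)+\Gamma u(t).
\end{equation}

Let $\cK=\R_+^n$ and $\cK_\beta=\cK+[-\beta,\beta]^n$. Violations of
the constraints are measured, in Euclidean distance, by
\[
\Delta=\sum_{t=1}^T\dist(u(t),\cU)+\sum_{t=0}^T\dist(x(t),\cK_\beta).
\]
The \emph{cost} of the plan at level $\sigma$ is $\E J$, where
\begin{multline}\label{eq:J}
J=\frac1T\sum_{t=1}^T\big(\phi(u(t))+\ip{w}{|x(t)|}\big)\\
+\frac{\|x(0)\|_1+\|x(T)\|_1}{\sqrt T}+T\Delta .
\end{multline}
This is a convex function of the states and controls. For fixed $\xi$,
each $x(t)$ is $P\sqrt T$-Lipschitz in $(x(0),u(1),\dots,u(T))$ for the
Euclidean norm. Hence $J$ is Lipschitz with constant $PT^{5/2}\le T^3$.

A plan has \emph{degree} $k$ if each coordinate of each $u(t)$ is a sum
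of functions of at most $k$ of the variables $\xi_v(s)$, $s<t$. For
Bernoulli arrivals these are the polynomials of degree at most $k$.

\subsection{The algorithm}

{\bf Algorithm} $\cA$: Compute a plan of degree $k$ whose expected cost
at level $1$ is within $W$ of the minimum over plans of degree $k$ and
norm at most $T^2$. Then operate in episodes of $T$ slots. Each episode
starts with empty queues and a vector $G(0)=0$. In its slot $t$:
\begin{enumerate}
\item Evaluate $u(t)$, and let $(d(t),b(t))$ be its projection onto
$\cU$.
\item Post the rates
\[
\mu_v(t)=\mu^\star_v+d_v(t)-\theta|d_v(t)|\sgn G_v(t-1).
\]
\item Observe $A(t)$, generate $A^\star(t)$, and set
\[
G(t)=G(t-1)+A(t)-A^\star(t)-d(t).
\]
\item Issue the activities $a^\star+b(t)$, and perform their repair for
the available agents $Q(t-1)+A(t)$.
\end{enumerate}
In slot $T$, also dismiss all remaining agents.

In the indivisible version, step 4 uses a vector $\pi\ge0$ of pending
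activities, which is zero at the start of an episode. Add
$a^\star+b(t)$ to $\pi$. By Carath\'eodory's theorem for cones, replace
$\pi$ by a nonnegative vector with the same $D\pi$ and $U(\pi)$ and at
most $n+1$ nonzero entries. Issue its integer part and keep the rest.

Step 2 is a bi-modal threshold rule in the spirit of \cite{vn,kr}. It
keeps the realized effect of the price changes close to the planned
effect. The main result is the following.

\begin{theorem}\label{thm:queue}
Under Assumption~\ref{ass}, in both the divisible and the indivisible
version, the loss of algorithm $\cA$ is at most
\[
(1+\epsilon)L^\star+O\big(n\bar AW\epsilon^{-2}\log N\big).
\]
Given $(\mu^\star,a^\star,y)$, the algorithm uses
$N^{O(\epsilon^{-1}\log N)}$ operations in advance and in each slot.
The implied constants are absolute.
\end{theorem}

The next two lemmas connect the market to the planning problem, one in
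each direction. They are proved in the appendices.

\begin{lemma}\label{lem:implement}
If the episodes are run with a plan whose cost at level $1$ is $J_0$,
the loss is at most $J_0+O(nW\beta)$.
\end{lemma}

\begin{lemma}\label{lem:inflate}
There is a plan of norm at most $T^2$ whose cost at level $1+\theta$ is
at most $(1+8\theta)L^\star+O(nW\beta)$.
\end{lemma}

\emph{Proof Sketch of Lemma~\ref{lem:inflate}:} Run a near-optimal
policy slowed down by a factor $c$, with each agent magnified by the
same factor. The rates of all controls are unchanged, while the queues
and the variance of the noise per slot grow by the factor $c$. For
Brownian noise this would finish the argument. For discrete arrivals
the magnified noise has the wrong law. We correct this by a causal
coupling whose error does not grow with time (Lemma~\ref{lem:couple}).

\subsection{A low-degree lemma for convex control}

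The extra noise tolerated in Lemma~\ref{lem:inflate} can be exchanged
for low degree. This step uses only the linear dynamics \eqref{eq:dyn}
and convexity.

For each $(v,t)$, fix an orthonormal basis of the functions of
$\xi_v(t)$ that contains the constant $1$. It has at most $\bar A$
other members. The products of these functions form an orthonormal
basis of the functions of $\xi$. A plan has degree $k$ exactly when it
uses only products with at most $k$ non-constant factors.

\begin{lemma}\label{lem:degree}
Let $J$ be any convex function of the states and controls that, for
fixed $\xi$, is $\Lambda$-Lipschitz in $(x(0),u(1),\dots,u(T))$.
Suppose a plan of norm at most $R$ has cost $J_0$ at level $1/\rho$.
Then for every $k$, some plan of degree $k$ and norm at most $R$ has
cost at most $J_0+\Lambda R\rho^k$ at level $1$.
\end{lemma}

\begin{proof}
Form $\hat\xi$ from $\xi$ by keeping each variable $\xi_v(t)$ with
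probability $\rho$ and resampling it otherwise, independently. Let
$\mathsf T g(\xi)=\E[g(\hat\xi)\mid\xi]$. This is the usual noise
operator \cite{od}. It multiplies a basis product with $j$ non-constant
factors by $\rho^j$. In particular $\mathsf T\xi(t)=\rho\,\xi(t)$, and
$\mathsf Tu(t)$ depends only on $\xi(1),\dots,\xi(t-1)$.

Applying $\mathsf T$ to \eqref{eq:dyn} with $\sigma=1/\rho$ gives
\[
\mathsf Tx(t)=\mathsf Tx(t-1)+\xi(t)+\Gamma\,\mathsf Tu(t).
\]
Thus $(x(0),\mathsf Tu)$ is a plan whose trajectory at level $1$ is
$\mathsf Tx$. Since $\hat\xi$ has the law of $\xi$, Jensen's inequality
bounds its cost by $J_0$.

Now delete from $\mathsf Tu$ all products with more than $k$
non-constant factors. The result is a plan of norm at most $R$. The
deleted part has norm at most $\rho^kR$, so the cost rises by at most
$\Lambda R\rho^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queue}]
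Apply Lemma~\ref{lem:degree} to the plan of Lemma~\ref{lem:inflate},
with $\Lambda=T^3$ and $R=T^2$. We have
$\rho^k\le e^{-\theta k/2}\le T^{-6}$ and $8\theta\le\epsilon$. So some
plan of degree $k$ and norm at most $T^2$ has cost at most
$(1+\epsilon)L^\star+O(nW\beta)$ at level $1$.
Lemma~\ref{lem:implement} gives the bound on the loss.

It remains to compute the plan. There are $K\le(1+nT\bar A)^k$ basis
products of degree at most $k$. The cost is a convex function of $x(0)$
and the coefficients, to be minimized over the Euclidean ball of radius
$T^2$. One sample of $\xi$ gives an unbiased estimate of a subgradient,
namely a subgradient of $J$ multiplied by the values of the basis
products. By orthonormality, its second moment is at most $T^6K$.

On a ball of radius $R$, with second moment at most $g^2$, the averaged
projected stochastic subgradient method has expected error
$O(Rg/\sqrt S)$ after $S$ steps \cite{njls}. Hence $O(T^{12}K)$ steps
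give error at most $1/T\le W$. Each step, and each slot of an episode,
takes $KT^{O(1)}$ operations. Finally, $K=N^{O(\epsilon^{-1}\log N)}$.
\end{proof}

{\it Discussion:} The additive term is $O(\epsilon L^\star)$ whenever
$L^\star\ge n\bar AW\epsilon^{-3}\log N$. For bounded match sizes and
comparable waiting costs, this holds once the optimal policy keeps, on
average, logarithmically many agents per type waiting. Speeding up a
market by a factor $\eta$ amounts to dividing $w$ by $\eta$. Per unit
of the original time, the additive term then grows as $\log\eta$, which
may be compared with the order $\eta^{1/3}$ found in \cite{varma}.

The running time is quasi-polynomial in the value of $N$, not in its
bit length. When $N$ is polynomial in $n$ and $\epsilon$ is fixed, it
is $n^{O(\log n)}$. The constants are large, and we do not propose the
algorithm for practical use.

\section{Loss Model}
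\label{sec:loss}

We now suppose that customers do not wait. Consider the indivisible
version, and let every match consist of exactly one customer and one or
more servers. Policies must keep $Q_j(t)=0$ for every customer type
$j$. So a customer is either matched in the slot of arrival, or blocked
at cost $\kappa_j$. The waiting costs of customers play no role, and we
set them to the smallest waiting cost of a server. Now $L^\star$ is the
optimal loss over such policies.

This is a slotted network counterpart of the loss model of \cite{vn}.
There, customers are blocked only while the highest price is posted.
Taking $\kappa_j$ to be that price refunds their payment.

In the planning problem we replace $\cK$ by
\[
\cK=\{x\ge0:\ x_j=0\text{ for all customer types }j\}.
\]
The plan prescribes matches before it knows when their customers will
arrive. We therefore turn the prescribed matches into reservations.

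{\bf Algorithm} $\cA'$: Run $\cA$ with this $\cK$ and with the
following changes to step 4.
\begin{enumerate}
\item Issue the integer part of $\pi$ without the Carath\'eodory
reduction. Repair it for the unreserved servers only, that is, with
$s_j=(Da)_j$ for customer types $j$.
\item Perform the dismissals of servers. Each other activity involves
one customer, of some type $j$. Append it to a list for type $j$. If it
is a match, reserve its servers.
\item Apply to each customer who has just arrived the first activity on
the list for that type, and remove it from the list. If the list is
empty, block the customer.
\end{enumerate}
At the end of an episode, clear the lists and dismiss all servers.

\begin{theorem}\label{thm:loss}
Under Assumption~\ref{ass}, in the loss model, the loss of algorithm
$\cA'$ is at most
\[
(1+\epsilon)L^\star+O\big(n\bar AW\epsilon^{-2}\log N+mW\big).
\]
Its running time is as in Theorem~\ref{thm:queue}.
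\end{theorem}

The proof is in the last appendix. The customer coordinates of the plan
stay near zero, so the lists stay short and few servers are reserved at
any time.

\section{Conclusions}

For two-sided markets with concave revenues and finite dismissal costs,
we have shown that the optimal loss can be approached within a factor
$1+\epsilon$ in quasi-polynomial time, up to an additive term. The
result covers a queueing model and a loss model, on any network, and
uses no scaling limit. We have not shown that the additive term or the
quasi-polynomial running time is necessary. Removing either is open, as
is allowing the demand of one type to depend on the prices of others.

\onecolumn
\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:prelim}}

\begin{proof}
(a) Let $h=(Da-s)^+\le Da$. For each $v$, select activities from $a$
that use type $v$ until they account for $h_v$ such agents. Nonzero
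entries of $D$ are at least one, so this gives $0\le a^v\le a$ with
$(Da^v)_v\ge h_v$ and $\|a^v\|_1\le h_v$. In the integral case select
whole units. Let $a'$ be the coordinatewise maximum of the $a^v$. Then
$Da'\ge h$ and $\|a'\|_1\le\|h\|_1$. Cancel $a'$ and dismiss the agents
this frees:
\[
a^\sharp=a-a'+(0,\,Da'-h)\in\cF .
\]
Then $Da^\sharp=Da-h$ and $\|a^\sharp-a\|_1\le(1+N)\|h\|_1$.

(b) Given $(\mu,a)\in I\times\cF$, repair $a$ for $s=\mu$ and dismiss
the surplus $(\mu-Da)^+$. This gives a feasible point of the fluid
program, and changes $U$ by at most $2N^2\|\mu-Da\|_1$. Hence
\[
\Pi^\star=\sup_{(\mu,a)\in I\times\cF}\ \min_{\|y\|_\infty\le2N^2}
\big\{r(\mu)+U(a)+\ip{y}{\mu-Da}\big\}.
\]
The expression is continuous, concave in $(\mu,a)$ and linear in $y$,
and $y$ ranges over a compact convex set. By the minimax theorem there
is a $y$ for which its supremum over $I\times\cF$ is $\Pi^\star$. This
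value is attained at $(\mu^\star,a^\star)$.

(c) Every activity uses at least one agent, so
$\sum_{t\le S}\|a(t)\|_1\le n\bar AS$. The total of $r+U$ over $S$
slots is therefore $O(S)$, and a finite loss forces
$\sum_{t\le S}\E\|Q(t)\|_1=O(S)$. Since $\E\|Q(t)\|_1$ starts at zero
and rises by at most $n\bar A$ per slot, this sum is at least
$(\E\|Q(S)\|_1)^2/(2n\bar A)$. Thus $\E\|Q(S)\|_1=O(\sqrt S)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:implement}}

We begin with a bound for the bi-modal rule. It is also used in the
proof of Lemma~\ref{lem:inflate}.

\begin{lemma}\label{lem:track}
Let $G$ be an adapted real process with $G(0)=0$ and increments
$\delta(t)$ satisfying $|\delta(t)|\le2\bar A$. Suppose that, for a
predictable $\alpha(t)\in[0,\bar A]$,
\[
\E[\delta(t)\mid\text{past}]=-\theta\alpha(t)\sgn G(t-1),\qquad
\E[\delta(t)^2\mid\text{past}]\le4\bar A\alpha(t).
\]
Then $\E\exp\big(\theta|G(t)|/(4\bar A)\big)\le2(t+1)$.
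\end{lemma}

\begin{proof}
Let $\gamma=\theta/(4\bar A)$ and $g=\gamma G(t-1)$. Taylor's formula
and $e^{2\bar A\gamma}\le2$ give
\[
\cosh(g+\gamma\delta)\le\cosh g+\gamma\delta\sinh g
+\gamma^2\delta^2\cosh g .
\]
So the conditional mean increment of $\cosh(\gamma G)$ is at most
$\alpha\gamma\theta(\cosh g-|\sinh g|)\le1$. Hence
$\E\cosh(\gamma G(t))\le t+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Episodes are identically distributed, and they begin and end with empty
queues. By \eqref{eq:identity}, the loss is the expected average of
$\psi+\chi+\ip wQ$ over one episode.

\emph{Prices.} The posted deviation $\mu_v(t)-\mu^\star_v$ lies between
$0$ and $(1+\theta)d_v(t)$. So it is feasible, and
\[
\psi(\mu(t)-\mu^\star)+\chi(b(t))\le\phi(d(t),b(t))
\le\phi(u(t))+P\dist(u(t),\cU).
\]
By Assumption~\ref{ass}(i), $A_v(t)-A_v^\star(t)$ is zero or has the
sign of $d_v(t)$. It is bounded by $\bar A$ in absolute value, and its
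conditional mean is $\mu_v(t)-\mu_v^\star$. The increment of $G_v$
therefore has conditional second moment at most
$(1+\theta)\bar A|d_v(t)|+d_v(t)^2$. Thus Lemma~\ref{lem:track} applies
with $\alpha=|d_v|$. By Jensen's inequality,
\[
\E\max_{t\le T}\|G(t)\|_\infty\le\frac{4\bar A}{\theta}
\ln\big(2n(T+1)^2\big)\le\beta .
\]

\emph{Queues.} Let $x$ be the trajectory of the plan at level $1$. Let
$\bar x$ be the trajectory from $x(0)$ under the projected controls.
Define
\[
\Xi=\max_{0\le t\le T}\big(\|G(t)\|_\infty+\|\bar x(t)-x(t)\|_\infty
+\dist_\infty(x(t),\cK)\big).
\]
Then
\begin{equation}\label{eq:Xi}
\E\,\Xi\le2\beta+P\,\E\Delta .
\end{equation}
Since $Da^\star=\mu^\star$, the arrivals minus the agents requested by
the plan add up to
\[
\tilde Q(t):=\sum_{s\le t}\big(A(s)-D(a^\star+b(s))\big)
=\bar x(t)-x(0)+G(t).
\]
Consequently,
\begin{equation}\label{eq:close}
x(0)+\tilde Q(t)\ \text{ is within }\Xi\text{ of both }x(t)
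\text{ and }\cK\text{ in }\ell_\infty,\qquad 0\le t\le T .
\end{equation}

Let $\pi(t)$ be the pending vector, taken to be zero in the divisible
version, and put $\hat Q=\tilde Q+D\pi\ge\tilde Q$. By the definition
of the repair, and leaving aside the final dismissals,
$Q(t)=(Q(t-1)+\hat Q(t)-\hat Q(t-1))^+$. Hence $Q(t)=\hat Q(t)+R(t)$,
where
\[
R_v(t)=\max_{0\le s\le t}\big(-\hat Q_v(s)\big)
\]
is the total shortage repaired so far. Since $\cK\subseteq\R_+^n$,
\eqref{eq:close} gives
\begin{equation}\label{eq:QR}
R_v(t)\le x_v(0)+\Xi,\qquad Q_v(t)\le x_v(t)+2\Xi+(D\pi(t))_v .
\end{equation}
As $\|\pi(t)\|_1\le n+1$, we get
$\ip{w}{Q(t)}\le\ip{w}{|x(t)|}+2nW\Xi+(n+1)W$.

\emph{Activities.} The function $\chi$ is $P$-Lipschitz. By
Lemma~\ref{lem:prelim}(a), the repairs and the final dismissals raise
its total over the episode by at most $P(\|R(T)\|_1+\|Q(T)\|_1)$. In
the indivisible version, $\chi(a-a^\star)$ is an affine function of
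$U(a)$ and $Da$, and $U$ is linear. So rounding changes the total by at
most $P\|\pi(T)\|_1$.

Adding these bounds and using \eqref{eq:QR}, the loss is at most
\begin{multline*}
\E\Big[\frac1T\sum_{t=1}^T\big(\phi(u(t))+\ip{w}{|x(t)|}\big)
+\frac PT\big(\|x(0)\|_1+\|x(T)\|_1+\Delta+\Xi+1\big)+2nW\Xi\Big]\\
+(n+1)W .
\end{multline*}
By \eqref{eq:T}, \eqref{eq:J} and \eqref{eq:Xi}, this is at most
$J_0+O(nW\beta)$.
\end{proof}

\subsection{A causal coupling}

The following lemma lets a sequence of larger variance stand in for one
of smaller variance. The convex order comparison in its proof is of the
kind studied in \cite{pst,mpst}. We pass one auxiliary variable from
each step to the next, so that the error does not accumulate.

\begin{lemma}\label{lem:couple}
Let $X$ and $Y$ have mean zero and absolute value at most $h$. Let $Z$
have the Laplace density $e^{-|z|/s}/(2s)$, and suppose that
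$\Var Y\ge e^{2h/s}\Var X$. Given i.i.d.\ copies $X_1,X_2,\dots$ of
$X$, there are i.i.d.\ copies $Y_1,Y_2,\dots$ of $Y$, and variables
$Z_0,Z_1,\dots$ with the law of $Z$, such that:
\begin{enumerate}
\item $Y_i$ and $Z_i$ are functions of $X_1,\dots,X_i$ and of
randomness independent of the sequence $(X_j)$;
\item for every $i$,
$\ \E\big[\sum_{j\le i}(X_j-Y_j)\,\big|\,X_1,X_2,\dots\big]
=\E[Z_i-Z_0\mid X_1,X_2,\dots]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Z$ independent of $X$ and $Y$. Fix $q\in\R$ and let
$f(x)=\E(x+Z-q)^+$. Then $f''(x)$ is the density of $Z$ at $q-x$, so
$e^{-h/s}\le f''(x)/f''(0)\le e^{h/s}$ for $|x|\le h$. By Taylor's
formula,
\[
\E f(X)\le f(0)+\tfrac12f''(0)\,e^{h/s}\Var X
\le f(0)+\tfrac12f''(0)\,e^{-h/s}\Var Y\le\E f(Y).
\]
Strassen's theorem \cite{strassen} states that if two integrable real
variables $S,S'$ have equal means and $\E(S-q)^+\le\E(S'-q)^+$ for all
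$q$, then they can be coupled so that $\E[S'\mid S]=S$. So there is a
mean-preserving Markov kernel that carries the law of $X+Z$ to that of
$Y+Z$.

Draw $Z_0$ independently. At step $i$, apply the kernel to
$X_i+Z_{i-1}$ and call the result $S_i$. Then draw $(Y_i,Z_i)$ from the
conditional law of $(Y,Z)$ given $Y+Z=S_i$. Use fresh randomness for
both operations. This gives property 1.

We claim that $Y_1,\dots,Y_i,Z_i$ are independent and have the stated
laws. If this holds for $i-1$, then $X_i+Z_{i-1}$ has the law of $X+Z$
and is independent of $Y_1,\dots,Y_{i-1}$. So $(Y_i,Z_i)$ has the
product law of $(Y,Z)$ and is independent of $Y_1,\dots,Y_{i-1}$, which
proves the claim.

Finally, $Y_i+Z_i-X_i-Z_{i-1}$ has conditional mean zero given
$Z_{i-1}$ and the whole sequence $(X_j)$. Summing gives property 2.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inflate}}

\begin{proof}
About $\cK$ we use only that it is a closed convex cone in $\R^n_+$
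that contains the queue vectors of every policy.

\emph{Step 1: a window of a near-optimal policy.} Posting $\mu^\star$
and dismissing every arrival shows that $L^\star\le P$. Take a policy
with loss at most $L^\star+W/2$. For a large integer $S$, let
\[
\Phi=\frac1S\sum_{t\le S+T}\E\big[\psi(\mu(t)-\mu^\star)
+\chi(a(t)-a^\star)\big],\qquad
H=\frac1S\sum_{t\le S+T}\E\ip{w}{Q(t)} .
\]
By \eqref{eq:identity} and Lemma~\ref{lem:prelim}(c), we can fix $S$ so
that $\Phi+H\le L^\star+W$.

Move the time origin to an independent uniform point of
$\{0,\dots,S-1\}$. Denote the shifted processes by $Q'$, $\mu'$, $a'$,
$A'$, $A^{\star\prime}$, $\omega'$, $\xi'$, and put $d'=\mu'-\mu^\star$
and $b'=a'-a^\star$. All the costs are nonnegative, so
\begin{equation}\label{eq:window}
\E[\psi(d'(t))+\chi(b'(t))]\le\Phi\quad(1\le t\le T),\qquad
\E\ip{w}{Q'(t)}\le H\quad(0\le t\le T).
\end{equation}
The variables $\omega'(t)$, $t\ge1$, are i.i.d.\ and independent of the
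new origin, of the history up to it and of the policy's own
randomization.

\emph{Step 2: removing the noise caused by prices.} Let $G'(0)=0$ and
define
\[
\tilde d_v(t)=d'_v(t)+\theta|d'_v(t)|\sgn G'_v(t-1),\qquad
G'(t)=G'(t-1)+A'(t)-A^{\star\prime}(t)-\tilde d(t).
\]
Both $A'_v-A_v^{\star\prime}$ and $\tilde d_v$ are zero or have the
sign of $d'_v$. So the increments of $G'_v$ are bounded by $2\bar A$,
and have conditional second moment at most
$\bar A|d'_v|+(1+\theta)^2\bar A|d'_v|$. Lemma~\ref{lem:track} applies
with $\alpha=|d'_v|$. Put
\[
u'(t)=\rho^2\big(\tilde d(t),b'(t)\big),\qquad
x'(t)=\rho^2\big(Q'(t)-G'(t)\big).
\]
Then
\begin{equation}\label{eq:prime}
x'(t)=x'(t-1)+\rho^2\xi'(t)+\Gamma u'(t).
\end{equation}
The number $(1+\theta)\rho^2\tilde d_v$ lies between $0$ and $d'_v$,
and $\rho^2b'$ lies on the segment from $0$ to $b'$. Hence
$u'(t)\in\cU$, and $\E\phi(u'(t))\le\Phi$ by \eqref{eq:window}.

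\emph{Step 3: slowing down.} Let $c=(\ell+8)/\ell=1+8\theta$. Divide
the $T$ slots of the plan into blocks of $\ell+8$ slots, and the window
into blocks of $\ell$ slots. For the $i$th block of each, define
\[
X_i=(1+\theta)\sum_{t\in\text{plan block }i}\xi(t),\qquad
Y_i=c\rho^2\sum_{t\in\text{window block }i}\xi'(t).
\]
All coordinates are at most $h=2\bar A/\theta$ in absolute value. Since
$\theta\le1/40$, we have $1+8\theta\ge e^{7\theta}$. Therefore
\[
\Var Y_{i,v}=c\,(1+\theta)^{-6}\Var X_{i,v}\ge e^{\theta}\Var X_{i,v}.
\]
Apply Lemma~\ref{lem:couple} with $s=4\bar A/\theta^2$, independently
for each type, to generate the $Y_i$ from the $X_i$. Then draw the
variables $\omega'$ of window block $i$ from their conditional law
given $Y_i$. Draw the origin, the earlier history and the policy's
randomization independently of everything else.

The window then has its correct law. Moreover, everything that happens
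in its first $i$ blocks is a function of the first $i$ blocks of $\xi$
and of randomness independent of $\xi$.

Let $\hat u(t)=0$ in plan block $1$. In plan block $i+1$, let
$\hat u(t)$ be the average of $u'$ over window block $i$. Our plan is
\[
x(0)=c\,\E x'(0),\qquad u(t)=\E[\hat u(t)\mid\xi].
\]
By the previous paragraph, $u(t)$ depends only on earlier blocks of
$\xi$, so this is a plan. By convexity, $u(t)\in\cU$ and
$\E\phi(u(t))\le\Phi$.

To bound the norm, note that $\|a'(t)\|_1\le\|Q'(0)\|_1+n\bar AT$. The
vector $Q'(0)$ is independent of $\xi$, and $\E\|Q'(0)\|_1\le NH\le P$.
So $\|u(t)\|_1\le PT$, and the norm is at most $PT^{3/2}\le T^2$.

\emph{Step 4: the trajectory.} Let $\hat x$ solve \eqref{eq:dyn} at
level $1+\theta$, with controls $\hat u$ and $\hat x(0)=c\,x'(0)$. The
trajectory of our plan is $x(t)=\E[\hat x(t)\mid\xi]$. Write
$t=(i+f)(\ell+8)$ with $i\ge1$ and $f\in(0,1]$. Summing
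\eqref{eq:prime} over window blocks gives
\[
\hat x(t)=c\big[(1-f)\,x'((i-1)\ell)+f\,x'(i\ell)\big]
+\sum_{j\le i}(X_j-Y_j)+(1-f)Y_i
+(1+\theta)\!\!\sum_{i(\ell+8)<t'\le t}\!\!\xi(t').
\]
The last two terms are together at most $4\bar A/\theta$ in each
coordinate. In the first block, $\hat x(t)$ is $c\,x'(0)$ plus a term
of at most this size.

Condition on $\xi$ and use property 2 of Lemma~\ref{lem:couple}. This
is permitted because the coupling depends on $\xi$ only through the
$X_j$. We obtain $x(t)=p(t)+e(t)$, where $p(t)$ collects the terms in
$Q'$. By \eqref{eq:window}, $p(t)\in\cK$ and $\E\ip{w}{p(t)}\le cH$.
The remainder satisfies
\[
|e_v(t)|\le\E\Big[\,2|G'_v((i-1)\ell)|+2|G'_v(i\ell)|
+|Z_{0,v}|+|Z_{i,v}|\ \Big|\ \xi\Big]+\frac{4\bar A}{\theta},
\]
with only the last term present in the first block.

We have $\E\exp(\theta^2|Z|/(8\bar A))=2$. Jensen's inequality,
H\"older's inequality with four factors and Lemma~\ref{lem:track} now
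give
\[
\E\exp\Big(\frac{\theta^2|e_v(t)|}{32\bar A}\Big)
\le2e^{\theta/8}\sqrt{T+1}\le T .
\]
By the choice of $\beta$, it follows that
$\E(|e_v(t)|-\beta)^+\le PT^{-4}$. In particular
$\E|e_v(t)|\le\beta+1$.

\emph{Step 5: the cost.} We bound the three terms of \eqref{eq:J}. The
first has mean at most $\Phi+cH+nW(\beta+1)$. The second has mean at
most $2\big(NcH+n(\beta+1)\big)/\sqrt T$, which is $O(nW\beta)$ by
\eqref{eq:T}. For the third, $u(t)\in\cU$ and
$\dist(x(t),\cK_\beta)\le\sum_v(|e_v(t)|-\beta)^+$, so
$T\,\E\Delta\le PT^{-2}\le W$. The total is at most
$c(L^\star+W)+O(nW\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

\begin{proof}
Every policy of the loss model keeps $Q(t)$ in the cone $\cK$ of
Section~\ref{sec:loss}. So Lemmas~\ref{lem:inflate} and
\ref{lem:degree}, and the computation of the plan, apply without
change. It remains to prove Lemma~\ref{lem:implement} for $\cA'$, with
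an additional term $O(mW)$. We keep the notation of its proof.

The bound for the prices, \eqref{eq:Xi} and \eqref{eq:close} are
unchanged. The unreserved servers follow the same recursion as before,
so they satisfy \eqref{eq:QR}. Now $\pi(t)$ has $m+n$ entries in
$[0,1)$, and hence $\ip{w}{D\pi(t)}\le(m+n)W$.

Consider a customer type $j$, and let $\nu_j$ be the number of activity
types that involve it. Each activity involves at most one customer, so
$\sum_j\nu_j\le m+n$. A repair does not change the number of activities
appended to list $j$. The length of this list after slot $t$, and the
number of customers who have found it empty by then, are therefore
\[
\max_{0\le s\le t}\hat Q_j(s)-\hat Q_j(t)\qquad\text{and}\qquad
\max_{0\le s\le t}\hat Q_j(s)-\hat Q_j(0),
\]
respectively. Points of $\cK$ have $j$th coordinate zero, so
\eqref{eq:close} gives $|x_j(0)+\tilde Q_j(s)|\le\Xi$ for all $s$. Also
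$0\le\hat Q_j-\tilde Q_j\le\nu_j$. Both displayed quantities are thus
at most $2\Xi+\nu_j$.

The servers reserved for one list entry cost at most $W$ per slot.
Reservations therefore add at most $(2n\Xi+m+n)W$ to the waiting cost
of each slot. Since $\chi$ is affine, its total over an episode depends
only on the total of the activities performed, and not on their timing.
Customers who find an empty list, and entries cleared at the end
together with their servers, change this total by at most $P(\Xi+1)$.

Adding these terms to the last bound in the proof of
Lemma~\ref{lem:implement}, and using \eqref{eq:T} and \eqref{eq:Xi},
shows that the loss is at most $J_0+O(nW\beta+mW)$.
\end{proof}

\end{document}
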